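\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\T}{\top}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\tU}{\widetilde U}
\newcommand{\tV}{\widetilde V}
\newcommand{\hX}{\widehat X}
\newcommand{\hY}{\widehat Y}
\newcommand{\PT}{\mathcal P_{\mathcal T}}
\newcommand{\PTp}{\mathcal P_{\mathcal T^\perp}}
\newcommand{\POp}{\mathcal P_{\mathcal T_0^\perp}}
\newcommand{\PS}{\mathcal P_{\mathcal S}}
\newcommand{\PSp}{\mathcal P_{\mathcal S^\perp}}
\newcommand{\Gs}{\Gamma_\star}
\newcommand{\Gf}{\Gamma_{\mathrm{FW}}}
\newcommand{\none}[1]{\|#1\|_{\mathrm{vec}(1)}}
\newcommand{\ninf}[1]{\|#1\|_{\mathrm{vec}(\infty)}}
\newcommand{\nop}[1]{\|#1\|_{2\to2}}
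\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Recovery Bounds for Projected Robust PCA:\\ A Direct Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovery guarantees for robust principal component analysis (PCA) are usually proved by constructing a dual certificate. Feng and Wang took this route for projected robust PCA, where the low-rank component has the form $PX_0Q^\T$ with $P$ and $Q$ known. We give a short proof that needs no certificate. It tests the optimality conditions against one explicit matrix built from the signs of the estimation error. We also show that their theorem is false as stated for general $P$ and $Q$, and that changing the definition of one auxiliary matrix repairs it. With this change we prove all three of their bounds for all $P$ and $Q$ of full column rank, with equal or better constants. The change has no effect when $P$ or $Q$ has orthonormal columns. For the original auxiliary matrix, the same proof gives the bounds with one adjusted constant below an explicit threshold, above which the error can be unbounded.
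\end{abstract}

\section{Introduction}

Separating a data matrix into a low-rank part and a sparse part is a basic task in statistics and in image and video analysis. The standard convex method penalizes the nuclear norm of one part and the entrywise $\ell_1$ norm of the other. It is known as \emph{robust principal component analysis} (RPCA). For sparse parts with random support, it was analyzed by \citet{candes} without noise and by \citet{zhou} with noise.

For a deterministic support, the theory rests on the \emph{rank-sparsity incoherence} of \citet{chandra}. Their conditions were weakened by \citet{hsu}, who also allowed arbitrary noise, and by \citet{chen}. All three papers construct a dual certificate. \citet{agarwal} argue without one, but they constrain the entries of the low-rank part, and their bounds do not give exact recovery in the noiseless case.

In some applications the row and column spaces of the low-rank part lie in known subspaces. \citet{chiang} used side information of this kind. \citet{fw} introduced \emph{projected robust PCA} (PRPCA), where known interpolation matrices encode the smoothness of an image. Their main theorem extends the bounds of \citet{hsu} to this model, and it is the subject of this paper.\footnote{All references to the statements and proofs of \citet{fw} are to the arXiv version, where the main theorem is in Section 4.2.}

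\subsection{This paper}

In PRPCA one observes
\[
Z=PX_0Q^\T+Y_0+E\in\mathbb R^{N\times M}.
\]
The matrices $P\in\mathbb R^{N\times n}$ and $Q\in\mathbb R^{M\times m}$ are known and have full column rank. The matrix $X_0$ has rank $r$, the matrix $Y_0$ has $s$ nonzero entries, and the noise $E$ is arbitrary. For $\lam_1,\lam_2>0$, the estimator is any
\begin{equation}\label{obj}
(\hX,\hY)\in\argmin_{X,Y}\ \tfrac12\|Z-PXQ^\T-Y\|_F^2+\lam_1\|X\|_*+\lam_2\none{Y}.
\end{equation}

The proofs of \citet{hsu} and \citet{fw} look for one matrix that yields a subgradient of both penalties at $(X_0,Y_0)$. They solve a coupled linear system by two Neumann series and bound each part of the solution in several norms. The certificate controls the errors off the tangent space and off the support, and a second argument controls the rest. In PRPCA, that argument also passes back and forth between the error in $Y$ and its projection onto the ranges of $P$ and $Q$.

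A certificate handles every error direction at once, but only the actual error matters. Once the signs of that error are used, a matrix given in closed form does the same job. No system is solved and no operator on matrices is inverted. We obtain one scalar inequality, and each of the three bounds follows from it in a few lines.

The theorem of \citet{fw} cannot be proved exactly as stated, because it has counterexamples with $r=s=1$ and $E=0$ (Theorem~\ref{thm-false}). Its conditions and bounds involve an auxiliary matrix, which we call $\Gf$. This is the projection of a simpler matrix $\Gs$ onto a tangent space. With $\Gs$ in place of $\Gf$ and no other change, the theorem holds in full. Theorem~\ref{thm-main} treats both matrices at once.

Several ingredients are not new. The elementary estimates of Proposition~\ref{prop-norms} come from \citet{hsu} and are reproved here. The splitting in \eqref{split} and the last step of the nuclear norm bound follow \citet{hsu} and \citet{fw}. Starting from subgradients at the estimator is familiar from \citet{klt}, and the idea that an inexact certificate can suffice goes back to \citet{gross}. Our contributions are the test matrix \eqref{F}, the short argument it allows, and the correction.

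\subsection{Notations and Organizations}

We write $\ip AB=\operatorname{tr}(A^\T B)$. The entrywise $\ell_q$ norm is $\|A\|_{\mathrm{vec}(q)}$, the operator norm from $\ell_p$ to $\ell_q$ is $\|A\|_{p\to q}$, and the Frobenius and nuclear norms are $\|A\|_F$ and $\|A\|_*$. The Moore--Penrose inverse is $A^+$, and $A^*=AA^+$ is the orthogonal projector onto the range of $A$. The function $\sgn$ acts entrywise, with $\sgn(0)=0$. We abbreviate
\[
\sigma_+=\sigma_{\max}(P)\sigma_{\max}(Q),\qquad \sigma_-=\sigma_{\min}(P)\sigma_{\min}(Q).
\]
Section~\ref{sec-main} states the results and outlines the argument. Section~\ref{sec-end} concludes. Appendix A contains all proofs.

\section{Main theoretical results}\label{sec-main}

\subsection{Technical preparations}

Let $U_0$ and $V_0$ hold the $r$ left and right singular vectors of $X_0$. Let the columns of $\tU$ and $\tV$ be orthonormal bases of the ranges of $PU_0$ and $QV_0$. Define the orthogonal projectors
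\[
\POp(X)=(I-U_0U_0^\T)X(I-V_0V_0^\T),\qquad
\PTp(A)=(I-\tU\tU^\T)A(I-\tV\tV^\T),
\]
and $\PT(A)=A-\PTp(A)$. Let $\PS$ keep the entries on the support of $Y_0$ and set the others to zero, and let $\PSp(A)=A-\PS(A)$. For a fixed $\rho>0$, the incoherence parameters are
\begin{align*}
\alpha&=\max\{\rho\|\sgn(Y_0)\|_{1\to1},\ \rho^{-1}\|\sgn(Y_0)\|_{\infty\to\infty}\},\\
\beta&=\rho^{-1}\ninf{\tU\tU^\T}+\rho\ninf{\tV\tV^\T}+\|\tU\|_{2\to\infty}\|\tV\|_{2\to\infty}.
\end{align*}

\begin{proposition}\label{prop-norms}
Let $A\in\mathbb R^{N\times M}$ and $\Sigma=\sgn(\PS(A))$. Then
\begin{enumerate}
\item[(i)] $\nop{\Sigma}\le\alpha$ and $\ninf{\PT(\Sigma)}\le\alpha\beta$;
\item[(ii)] $\PT(A)$ has rank at most $2r$, and $\|\PT(A)\|_F\le\sqrt{2r}\,\nop A$.
\end{enumerate}
\end{proposition}

As in \citet{fw}, let $\eta_1,\eta_2\in(0,\infty]$ be the largest constants such that, for all $X$ and $Y$,
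\begin{align}
\|\PTp(PXQ^\T)\|_*&\le\eta_1^{-1}\|\POp(X)\|_*,\label{eta1}\\
\none{P^*YQ^*}&\le\none{\PS(Y)}+\eta_2^{-1}\none{\PSp(Y)},\label{eta2}
\end{align}
and put $\eta_0=\min(\eta_2,\eta_1\sigma_+)$. If no positive constant satisfies \eqref{eta2}, we set $\eta_2=0$ and read $1/0$ as $\infty$.

\begin{proposition}\label{prop-eta}
We have $\eta_1^{-1}\le\sigma_+$. If $\alpha\beta<1$, then $\eta_0\le1$.
\end{proposition}

\subsection{Main results}

Let $\Gamma$ be either of the two matrices
\begin{align*}
\Gs&=(P^+)^\T U_0V_0^\T Q^+,\\
\Gf&=((PU_0)^+)^\T V_0^\T Q^++(P^+)^\T U_0(QV_0)^+-((PU_0)^+)^\T(QV_0)^+.
\end{align*}
The second is the choice of \citet{fw}. From $\tU\tU^\T=((PU_0)^+)^\T(PU_0)^\T$ and $P^+P=I$ we get $\tU\tU^\T(P^+)^\T U_0=((PU_0)^+)^\T$, and likewise for $Q$. Hence
\begin{equation}\label{two}
P^\T\Gs Q=U_0V_0^\T,\qquad \Gf=\PT(\Gs).
\end{equation}
For the chosen $\Gamma$, put
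\[
\gamma_1=\ninf\Gamma,\qquad\gamma_2=\nop\Gamma,\qquad\omega=\nop{P^\T\Gamma Q-U_0V_0^\T}.
\]
In particular, $\omega=0$ for $\Gamma=\Gs$. The noise enters through
\[
\eps_{2\to2}=\nop E,\qquad\eps_\infty=\ninf{\PT(E)}+\ninf E,\qquad\eps_*=\|\PT(P^*EQ^*)\|_*.
\]

Write $\mu=(\lam_2+\gamma_1\lam_1+\eps_\infty)/(1-\alpha\beta)$. We assume that, for some $\rho>0$ and $c>1$,
\begin{equation}\label{cond}
\alpha\beta<1,\qquad\sigma_+(\alpha\mu+\eps_{2\to2})\le\lam_1/c,\qquad\mu+\eps_\infty\le(1+1/c)\lam_2.
\end{equation}
These are exactly the three conditions of \citet{fw}. Their form of the second is obtained by collecting the terms in $\lam_1$. Multiplying the third by $c(1-\alpha\beta)$ gives their form $[1-(1+c)\alpha\beta]\lam_2\ge c(\gamma_1\lam_1+(2-\alpha\beta)\eps_\infty)$. In this notation their quantity $\delta$ is
\[
\delta=r(\lam_1\gamma_2+\eps_{2\to2})(2\alpha\mu+2\eps_{2\to2}+\lam_1\gamma_2)+s\mu(\lam_2+\eps_\infty).
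\]

\begin{theorem}\label{thm-main}
Let $P$ and $Q$ have full column rank, let $\Gamma\in\{\Gs,\Gf\}$, and assume \eqref{cond}. Suppose that $\kappa=1-1/c-\omega$ is positive, which is automatic for $\Gamma=\Gs$. Then every solution of \eqref{obj} satisfies
\begin{align}
(1-\alpha\beta)\none{P^*(\hY-Y_0)Q^*}&\le\frac{\delta}{\kappa\lam_2\eta_0}+\frac{\lam_2s}2,\label{A}\\
(1-\alpha\beta)\none{\hY-Y_0}&\le\frac{\delta}{\kappa\lam_2}+\frac{\lam_2s}2,\label{B}\\
\|P(\hX-X_0)Q^\T\|_*&\le\frac{\delta}{2\kappa\lam_1\eta_1}+\eps_*+\frac{2\lam_1r}{\sigma_-}+\sqrt{2r}\,\|P^*(\hY-Y_0)Q^*\|_F.\label{C}
\end{align}
\end{theorem}

\citet{fw} assert three bounds for $\Gamma=\Gf$ under \eqref{cond} alone. They differ from \eqref{A}--\eqref{C} in three ways.
\begin{itemize}
\item They have $1-1/c$ in place of $\kappa$.
\item In \eqref{B}, they multiply $\delta$ by $(1+\eta_0^{-1})/2$, which is at least $1$ by Proposition~\ref{prop-eta}.
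\item In place of $\lam_2s/2$ they have the larger term $5\lam_2s+2s\eps_\infty+3s\eps'_\infty+2\lam_1\sqrt{sr}/\sigma_-$, where $\eps'_\infty$ is $\eps_\infty$ computed for $P^*EQ^*$.
\end{itemize}
So Theorem~\ref{thm-main} implies all three of their bounds whenever $\omega=0$. With $\Gamma=\Gs$, this covers every $P$ and $Q$ of full column rank. With $\Gamma=\Gf$, the next result shows that the requirement $\omega<1-1/c$ cannot be dropped and that its threshold cannot be raised.

\begin{theorem}[Counterexample]\label{thm-false}
Let $\Gamma=\Gf$, $c>1$ and $\omega_0>1-1/c$. There are invertible $P=Q$, penalty levels $\lam_1,\lam_2$ and unit vectors $u,e$ with the following property. For
\[
X_0=t\,uu^\T,\qquad Y_0=-t\,ee^\T,\qquad E=0,\qquad t>0,
\]
the conditions \eqref{cond} hold, $\omega=\omega_0$, $\eta_0=1$, and $\alpha,\beta,\delta$ do not depend on $t$. However, $\none{\hY-Y_0}$ and $\|P(\hX-X_0)Q^\T\|_*$ tend to infinity with $t$. In particular, the first two bounds of \citet{fw} fail for large $t$.
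\end{theorem}

The gap is in the proof of their Dual Certificate theorem. That proof discards $\POp(P^\T D_{\mathcal T}Q)$, where $D_{\mathcal T}=\PT(D_{\mathcal T})$ is one part of the certificate. This term need not vanish. Already for $Y_0=E=0$, one has $D_{\mathcal T}=\lam_1\Gf$, and the term has spectral norm $\lam_1\omega$.

For well-conditioned $P$ and $Q$ the loss is small. The main example in \citet{fw} is the $2n\times n$ interpolation matrix with rows $e_1,\ e_1,\ (e_1+e_2)/2,\ e_2,\ (e_2+e_3)/2,\dots,e_n$, where the $e_j$ are the coordinate vectors.

\begin{proposition}\label{prop-omega}
Let $\Gamma=\Gf$, and let $\chi_P,\chi_Q$ be the condition numbers of $P,Q$. Then
\[
\omega\le\tfrac14(\chi_P-\chi_P^{-1})(\chi_Q-\chi_Q^{-1}).
\]
If $P$ or $Q$ has orthonormal columns, then $\Gf=\Gs$. If both are interpolation matrices, then $\omega\le9/40$.
\end{proposition}

Thus the original statement holds unchanged when $P$ or $Q$ has orthonormal columns, which includes classical RPCA. For interpolation matrices and $c\ge2$, it holds with $\Gf$ once $\delta$ is multiplied by $20/11$.

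\subsection{Outline of proof}\label{sec-outline}

Denote the errors by
\[
\Delta=\hX-X_0,\qquad L=P\Delta Q^\T,\qquad H=\hY-Y_0,\qquad W=L+H,
\]
and put
\[
a=\|\POp(\Delta)\|_*,\qquad b=\none{\PSp(H)},\qquad h=\none{\PS(H)},\qquad w=\|W\|_F.
\]
We compare the residual $R=Z-P\hX Q^\T-\hY=E-W$ with the test matrix
\begin{equation}\label{F}
F=\lam_1\Gamma+\PTp(E-\mu\Sigma),\qquad\text{where }\Sigma=\sgn(\PS(H)).
\end{equation}
Optimality gives lower bounds on $\ip RL$ and $\ip RH$, each with one term that may be negative. Subtracting $F$ cancels both terms and leaves the following inequality.

\begin{theorem}[Basic Inequality]\label{thm-basic}
Under the assumptions of Theorem~\ref{thm-main},
\[
w^2+\kappa(\lam_1a+\lam_2b)\le\sqrt{2\delta}\,w.
\]
\end{theorem}

This controls $a$, $b$ and $w$ together. Pairing $H=W-L$ with the same $\Sigma$ then controls $h$.

\section{Conclusions and future work}\label{sec-end}

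The PRPCA bounds follow from the optimality conditions and one explicit test matrix. They hold for all $P$ and $Q$ of full column rank when stated with $\Gs$. With $\Gf$, they hold with $1-1/c$ replaced by $1-1/c-\omega$ when that number is positive, and the errors can be unbounded when it is negative.

Two questions about $\Gf$ remain. We have not decided whether the original constants are valid for $0<\omega\le1-1/c$. Also, Theorem~\ref{thm-false} does not refute the third original bound taken alone, since its right side contains the error in $Y$.

\appendix
\section*{Appendix A.}

We first prove Propositions~\ref{prop-norms} and~\ref{prop-eta}, Theorem~\ref{thm-basic} and Theorem~\ref{thm-main}. Theorem~\ref{thm-false} and Proposition~\ref{prop-omega} come last and are not used in the main proof.

\begin{proof}[\bf Proof of Proposition~\ref{prop-norms}]
(i) The columns of $\Sigma$ have $\ell_1$ norm at most $\alpha/\rho$, and its rows have $\ell_1$ norm at most $\alpha\rho$. Schur's bound $\nop\Sigma^2\le\|\Sigma\|_{1\to1}\|\Sigma\|_{\infty\to\infty}$ gives $\nop\Sigma\le\alpha$. The entries of the three terms in
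\[
\PT(\Sigma)=\tU\tU^\T\Sigma+\Sigma\tV\tV^\T-\tU(\tU^\T\Sigma\tV)\tV^\T
\]
are therefore bounded in absolute value by $\alpha$ times the respective terms of $\beta$.

(ii) Write $\PT(A)=\tU\tU^\T A+(I-\tU\tU^\T)A\tV\tV^\T$. The two summands are orthogonal, and each has rank at most $r$ and spectral norm at most $\nop A$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop-eta}]
By the definition of $\tU$ and $\tV$,
\begin{equation}\label{kill}
(I-\tU\tU^\T)PU_0=0,\qquad(I-\tV\tV^\T)QV_0=0.
\end{equation}
Hence $\PTp(PXQ^\T)=\PTp(P\,\POp(X)\,Q^\T)$, which gives $\eta_1^{-1}\le\sigma_+$.

If $r=0$, then $\eta_1^{-1}=\sigma_+$, as one sees by taking $X=xy^\T$ with $x,y$ top right singular vectors of $P,Q$. So $\eta_0\le1$. If $r\ge1$, then $A=PX_0Q^\T$ is nonzero and $A=\PT(A)=P^*AQ^*$. By Proposition~\ref{prop-norms}(i),
\[
\none{\PS(A)}=\ip{\PT(\sgn(\PS(A)))}{A}\le\alpha\beta\none A<\none A.
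\]
Thus $\PSp(A)\neq0$, and \eqref{eta2} with $Y=A$ forces $\eta_2\le1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm-basic}]
Optimality in \eqref{obj} means that
\begin{equation}\label{kkt}
P^\T RQ\in\lam_1\,\partial\|\hX\|_*,\qquad R\in\lam_2\,\partial\none{\hY}.
\end{equation}
Therefore
\begin{align}
\ip RL&\ge\lam_1(\|\hX\|_*-\|X_0\|_*)\ge\lam_1\ip{U_0V_0^\T}{\Delta}+\lam_1a,\label{RL}\\
\ip RH&\ge\lam_2(\none{\hY}-\none{Y_0})\ge\lam_2b-\lam_2h.\label{RH}
\end{align}
For the last step of \eqref{RL}, let $U_1,V_1$ hold the singular vectors of $\POp(\Delta)$ with nonzero singular values, and pair $\hX=X_0+\Delta$ with $U_0V_0^\T+U_1V_1^\T$, whose spectral norm is at most $1$.

Next we bound the same pairings for $F$. By \eqref{two}, the matrix $P^\T\Gamma Q-U_0V_0^\T$ is either $0$ or $-P^\T\PTp(\Gs)Q$. By \eqref{kill} it is fixed by $\POp$, so its inner product with $\Delta$ is at most $\omega a$. Propositions~\ref{prop-norms} and~\ref{prop-eta} give $\nop{E-\mu\Sigma}\le\eps_{2\to2}+\alpha\mu$ and $\|\PTp(L)\|_*\le\sigma_+a$. The second condition in \eqref{cond} now yields
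\begin{equation}\label{FL}
\ip FL=\lam_1\ip{P^\T\Gamma Q}{\Delta}+\ip{E-\mu\Sigma}{\PTp(L)}\le\lam_1\ip{U_0V_0^\T}{\Delta}+(\omega+1/c)\lam_1a.
\end{equation}
The entries of $F+\mu\Sigma=\lam_1\Gamma+\PTp(E)+\mu\PT(\Sigma)$ are bounded in absolute value by $\gamma_1\lam_1+\eps_\infty+\alpha\beta\mu$, which equals $\mu-\lam_2$ by the definition of $\mu$. Since $\ip\Sigma H=h$, the third condition in \eqref{cond} yields
\begin{equation}\label{FH}
\ip FH\le(\mu-\lam_2)(h+b)-\mu h\le\lam_2b/c-\lam_2h.
\end{equation}
Subtracting \eqref{FL} and \eqref{FH} from the sum of \eqref{RL} and \eqref{RH} gives $\ip{R-F}{W}\ge\kappa(\lam_1a+\lam_2b)$. As $R=E-W$, this reads
\[
w^2+\kappa(\lam_1a+\lam_2b)\le\ip{E-F}{W}.
\]

It remains to check that $\|E-F\|_F^2\le2\delta$. We have $E-F=\PT(E)-\lam_1\Gamma+\mu\PTp(\Sigma)$. Since $\Gamma$ has rank at most $2r$, it satisfies $\|\Gamma\|_F\le\sqrt{2r}\gamma_2$ and $\|\Gamma\|_*\le2r\gamma_2$. By Proposition~\ref{prop-norms} and $\mu\le2\lam_2$,
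\begin{align*}
\|E-F\|_F^2&=\|\PT(E)-\lam_1\Gamma\|_F^2-2\lam_1\mu\ip{\Gamma}{\PTp(\Sigma)}+\mu^2\|\PTp(\Sigma)\|_F^2\\
&\le2r(\eps_{2\to2}+\lam_1\gamma_2)^2+4r\lam_1\gamma_2\alpha\mu+2\lam_2\mu s\ \le\ 2\delta.\qedhere
\end{align*}
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm-main}]
Since $\sqrt{2\delta}\,w$ is at most both $\delta/2+w^2$ and $\delta+w^2/2$, and $\kappa\le1$, Theorem~\ref{thm-basic} gives
\begin{equation}\label{ab}
\lam_1a+\lam_2b\le\frac{\delta}{2\kappa},\qquad\lam_1a+\lam_2b+\frac{w^2}2\le\frac\delta\kappa.
\end{equation}
Using $H=W-L$ and Propositions~\ref{prop-norms} and~\ref{prop-eta},
\begin{equation}\label{split}
h=\ip{\PT(\Sigma)}{H}+\ip{\Sigma}{\PTp(W)}-\ip{\Sigma}{\PTp(L)}\le\alpha\beta(h+b)+\sqrt s\,w+\alpha\sigma_+a.
\end{equation}
Add $b$ to both sides and multiply by $\lam_2$. Since $\lam_2\alpha\sigma_+\le\mu\alpha\sigma_+\le\lam_1$ by \eqref{cond}, we get
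\[
\lam_2(1-\alpha\beta)\none H\le\lam_1a+\lam_2b+\lam_2\sqrt s\,w\le\lam_1a+\lam_2b+\frac{w^2}2+\frac{\lam_2^2s}2.
\]
With \eqref{ab}, this proves \eqref{B}.

For \eqref{A} we may assume $\eta_0>0$. By \eqref{eta2}, $\none{P^*HQ^*}\le\none H+(\eta_0^{-1}-1)b$. Here $\eta_0\le1$, and $b\le\delta/(\kappa\lam_2)$ by \eqref{ab}. So \eqref{A} follows from \eqref{B}.

Finally, $L=P^*LQ^*=P^*(E-R-H)Q^*$. By \eqref{kkt}, the matrix $P^*RQ^*=(P^+)^\T(P^\T RQ)Q^+$ has spectral norm at most $\lam_1/\sigma_-$. Proposition~\ref{prop-norms}(ii) gives $\|\PT(A)\|_*\le\sqrt{2r}\|\PT(A)\|_F\le2r\nop A$ for every $A$. Hence
\[
\|\PT(L)\|_*\le\eps_*+2r\lam_1/\sigma_-+\sqrt{2r}\,\|P^*HQ^*\|_F.
\]
By \eqref{eta1} and \eqref{ab}, $\|\PTp(L)\|_*\le a/\eta_1\le\delta/(2\kappa\lam_1\eta_1)$. Adding the two bounds proves \eqref{C}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm-false}]
Put $k=\sqrt{\omega_0}$, so that $c(1-k^2)<1$. Take $\lam_2=1$ and $\lam_1=c(\ell^2+k^2+2)$, with $\ell>0$ so large that
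\begin{equation}\label{gain}
\lam_1(1-k^2)<\ell^2.
\end{equation}
In $\mathbb R^{d+1}$ let $u=d^{-1/2}(1,\dots,1,0)^\T$ and $e=(0,\dots,0,1)^\T$, and set
\[
P=Q=I+(\ell-1)ee^\T-k\,ue^\T.
\]
This matrix acts as $\left(\begin{smallmatrix}1&-k\\0&\ell\end{smallmatrix}\right)$ in the basis $u,e$ of their span, and as the identity on the orthogonal complement. So it is invertible, $\sigma_+\le1+k^2+\ell^2$, and $\eta_0=\eta_2=1$. Moreover,
\[
Pu=u,\qquad P(e+ku)=\ell e,\qquad P^\T e=\ell e,\qquad P^\T(u+ke/\ell)=u.
\]

We first check the conditions. We may take $U_0=V_0=\tU=\tV=u$. Then
\[
\Gs=(u+ke/\ell)(u+ke/\ell)^\T,\qquad\Gf=\Gs-(k/\ell)^2ee^\T.
\]
Hence $\omega=k^2$ and $\gamma_1=\max\{1/d,\ k/(\ell\sqrt d)\}$. With $\rho=1$ we have $\alpha=1$ and $\beta=3/d$, so $\mu\to1$ as $d\to\infty$. Since $\sigma_+<\lam_1/c$, the conditions \eqref{cond} hold for large $d$. Fix such a $d$. None of these quantities, nor $\delta$, depends on $t$.

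Now we exhibit a decomposition with a smaller penalty than the true one. For $0<z<\ell^{-2}$, let
\[
X'=uu^\T-z(e+ku)(e+ku)^\T,\qquad Y'=-(1-z\ell^2)ee^\T.
\]
Then $t(PX'Q^\T+Y')=t(uu^\T-ee^\T)=Z$. On the span of $u$ and $e$, the symmetric matrix $X'$ has trace $1-z(1+k^2)$ and determinant $-z$. Thus
\[
\|X'\|_*=\sqrt{(1-z(1+k^2))^2+4z}=1+(1-k^2)z+O(z^2).
\]
By \eqref{gain}, we can fix a small $z$ such that $\lam_1\|X'\|_*+\none{Y'}=\lam_1+1-g$ with $g>0$. Comparing with $(tX',tY')$ in \eqref{obj} shows that the penalty at $(\hX,\hY)$ is at most $t(\lam_1+1-g)$. The penalty at $(X_0,Y_0)$ is $t(\lam_1+1)$. By the triangle inequality,
\[
\lam_1\|\Delta\|_*+\none H\ge gt.
\]
On the other hand, \eqref{kkt} gives $\ninf{P\Delta Q^\T+H}=\ninf R\le1$. As $P$ and $Q$ are fixed and invertible, both $H$ and $P\Delta Q^\T$ tend to infinity in norm.
\end{proof}

One concrete instance is $c=2$, $k=\ell=1$, $\lam_1=8$, $d=10^4$ and $z=0.01$. There $\mu<1.09$, $\sigma_+\le3$ and $g>0.008$, and $P$ has condition number less than $3$.

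\begin{proof}[\bf Proof of Proposition~\ref{prop-omega}]
Let $G=P^\T P$ and $B=U_0^\T GU_0$, so that $\tU\tU^\T=PU_0B^{-1}U_0^\T P^\T$. Put
\[
A_P=P^\T(I-\tU\tU^\T)(P^+)^\T U_0=U_0-GU_0B^{-1},
\]
and define $A_Q$ in the same way. By \eqref{two}, $\omega=\nop{A_PA_Q^\T}$. If $g_-$ and $g_+$ are the extreme eigenvalues of $G$, then $G^2\preceq(g_++g_-)G-g_+g_-I$. As in the usual proof of the Kantorovich inequality,
\[
I+A_P^\T A_P=B^{-1}U_0^\T G^2U_0B^{-1}\preceq(g_++g_-)B^{-1}-g_+g_-B^{-2}\preceq\frac{(g_++g_-)^2}{4g_+g_-}\,I.
\]
So $\nop{A_P}\le(\chi_P-\chi_P^{-1})/2$, and likewise for $Q$. This proves the bound on $\omega$.

If $P$ has orthonormal columns, then $(P^+)^\T=P$, and \eqref{kill} gives $\PTp(\Gs)=0$. The same holds for $Q$. Finally, an interpolation matrix $J$ contains all rows of the identity, so $\sigma_{\min}(J)\ge1$. Also $\sigma_{\max}^2(J)\le\|J\|_{1\to1}\|J\|_{\infty\to\infty}\le5/2$. Hence $\omega\le(5/2-2+2/5)/4=9/40$.
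\end{proof}

\end{document}
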